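\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.75cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cG}{\overline{\Gamma}}

\begin{document}

\title[Inverse Simpson Conversion]{Inverse Simpson Conversion \\ in $\mathbf{2\times2\times2}$ Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a \emph{given} contingency table is the sum of two tables that induce a prescribed triangulation. For $2\times2\times2$ tables, we show that the answer depends only on the directions of the six conditional associations. We also show that $2\times J$ and $2\times2\times2$ are the only formats in which the triangulation of a table determines the answer. Finally, we characterise the triples of triangulations of the cube induced by two tables and their sum. The characterisation involves a new obstruction and decides the $17$ cases left open by Linusson and Stamps.
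\end{abstract}

\maketitle

\section{Introduction}

Simpson reversal occurs when two groups show the same association and their union shows the opposite one. For three binary variables, the associations in a table can be summarised by the triangulation of the cube induced by the logarithms of its entries \cite{BPS}. Linusson and Stamps \cite{LS} speak of a \emph{Simpson conversion} when two tables induce one triangulation and their sum induces another. They proved that a parity condition at the vertices of the cube is necessary for a conversion, and they showed by a random search that it is sufficient.

In this paper, we start from the sum. Suppose a biologist has recorded three loci in a sample that may consist of two hidden subpopulations. The theorem of \cite{LS} rules out certain triangulations as the common triangulation of these subpopulations. For each of the others, it says only that \emph{some} table with the observed triangulation can be divided in that way. The biologist has one particular table, whose associations may be very strong. Do its entries rule out more than its triangulation does?

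Our main result, Theorem~\ref{thm:main}, says that they do not: \emph{every} $2\times2\times2$ table that meets the parity condition can be divided in the prescribed way. The proof is constructive, and it yields the theorem of \cite{LS} without a computer. Theorem~\ref{thm:formats} answers the same question for all other formats. The triangulation suffices for $2\times J$ tables, and in every remaining format the entries can say more.

The entries can also say more when the two subpopulations have different triangulations. In that setting it was not even known which triples of triangulations occur. Of the $4655$ symmetry classes, \cite[Section~6.2]{LS} excludes $351$ by parity, finds examples for $4287$, and leaves $17$ undecided. Theorem~\ref{thm:triples} gives the complete list. Parity is no longer sufficient, and there is exactly one further obstruction, which accounts for six classes.

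The division of a given $2\times2$ table into reversed subtables has been studied in \cite{Zidek}, \cite{Hadjicostas} and \cite{Percus}, and the last of these calls it the inverse Simpson paradox. In three dimensions, the closest work besides \cite{LS} is that of Seigal and Mont\'ufar \cite{SM}. They show that the face diagonals decide whether a table is a sum of three non-negative rank one tables, and they also build decompositions from pieces supported on faces of the cube.

The paper is organised as follows. Section~\ref{S:2D} fixes notation and reviews the two-dimensional case. Section~\ref{S:graphs} encodes the triangulations of the cube by graphs on four points. Section~\ref{S:main} treats subtables with a common triangulation, and Section~\ref{S:triples} treats subtables with different ones. We end with some questions in Section~\ref{S:future}.

\section{Splitting in Two Dimensions}\label{S:2D}

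The cells of an $I_1\times\dots\times I_n$ table, where $n\ge2$ and each $I_k\ge2$, are the vertices of a product of simplices. Tables have positive real entries unless we say otherwise, and we write $f=\ln F$, $g=\ln G$ and $h=\ln H$. A table $F$ \emph{induces} the triangulation $A$ if the upper envelope of the vertices lifted by $f$ projects onto $A$. A generic table induces a triangulation, and we consider only triangulations that arise in this way. The functions $f$ inducing $A$ form an open convex cone $\K_A$. This cone is invariant under adding affine functions, which here are the sums of functions of one variable each; see \cite{DRS}. On a square face, $F$ induces the diagonal whose entries have the strictly larger product.

\begin{definition}
A table $H$ \emph{splits as} $(A,B)$ if $H=F+G$, where $F$ induces $A$ and $G$ induces $B$. Given such a splitting, we write $p=F/H$ and $q=G/H=1-p$.
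\end{definition}

Since the cones are open, if an integer table splits as $(A,B)$, then all its sufficiently large integer multiples split as $(A,B)$ into integer tables.

\begin{example}\label{ex:2J}
The triangulation induced by a $2\times J$ table records the order of the proportions $\pi_1,\dots,\pi_J$ that the first row takes of the columns \cite[Section~6.2]{DRS}. Choose numbers $0<\alpha_j<\pi_j<\beta_j<1$, with the $\alpha_j$ in the order prescribed by $A$ and the $\beta_j$ in the order prescribed by $B$. Column $j$ is a positive combination of $(\alpha_j,1-\alpha_j)$ and $(\beta_j,1-\beta_j)$. Thus every $2\times J$ table splits as $(A,B)$ for all $A$ and $B$. For $J=2$ this is the familiar inverse Simpson paradox.
\end{example}

The first assertion of the next lemma is essentially \cite[Lemma~5.1]{LS}. The second is where the strength of an association enters.

\begin{lemma}\label{square}
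Let $H=F+G$, and consider a square face with diagonals $xx'$ and $yy'$. Suppose that $F$ and $G$ induce $xx'$ and that $H_yH_{y'}\ge\omega H_xH_{x'}$ with $\omega\ge1$. Then $p_x$ and $p_{x'}$ lie strictly between $p_y$ and $p_{y'}$. If $\omega\ge4$, then so does $1/2$.
\end{lemma}

\begin{proof}
We have $\omega p_yp_{y'}<p_xp_{x'}$ and $\omega q_yq_{y'}<q_xq_{x'}$. Hence
$$1+\frac{(p_y-p_x)(p_{y'}-p_x)}{p_xq_x}=\frac{p_yp_{y'}}{p_x}+\frac{q_yq_{y'}}{q_x}<p_{x'}+q_{x'}=1.$$
This proves the claim for $p_x$, and $p_{x'}$ is symmetric. If $\omega\ge4$, then $p_yp_{y'}$ and $q_yq_{y'}$ are both less than $1/4$. So one of $p_y,p_{y'}$ is below $1/2$ and the other is above it.
\end{proof}

\section{The Correspondence Between Graphs and Triangulations}\label{S:graphs}

Label the vertices of the cube by
$$v_1=100,\quad v_2=010,\quad v_3=001,\quad v_4=111,$$
and let $w_a$ be the vertex opposite $v_a$. Throughout, $\{a,b,c,d\}=\{1,2,3,4\}$. The neighbours of $v_a$ are $w_b,w_c,w_d$. The \emph{face $ab$} has vertices $v_a,v_b,w_c,w_d$ and is opposite the face $cd$. The symmetries of the cube are generated by the permutations of the indices and the antipodal map $v_a\leftrightarrow w_a$.

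Given $f$, subtract the affine function that agrees with it on $w_1,\dots,w_4$, and let $z_a$ be the resulting value at $v_a$. We identify $f$, modulo affine functions, with $(z_1,z_2,z_3,z_4)\in\R^4$. Define the linear forms
$$[ab]=f(v_a)+f(v_b)-f(w_c)-f(w_d)=z_a+z_b,\qquad t=[ab]+[cd]=z_1+z_2+z_3+z_4.$$
These are the six conditional log odds ratios, up to sign, and the three-way interaction. The antipodal map negates $t$. The indicator function of $v_a$ is the unit vector $e_a$. Twice the indicator functions of the vertex $w_a$ and of the edge $v_aw_b$ are, respectively,
$$r_a=e_a-e_b-e_c-e_d\qquad\text{and}\qquad m_{ab}=e_a+e_b-e_c-e_d.$$

For a triangulation $A$, let $\Gamma_A$ be the graph on $\{1,2,3,4\}$ that contains $ab$ when $A$ contains the diagonal $v_av_b$, that is, when $[ab]>0$ on $\K_A$. Let $\cG_A$ be its complement.

The cube has $74$ triangulations, of six types \cite{BPS,LS}. Each contains exactly one of the long diagonals $v_aw_a$ or one of the tetrahedra $v_1v_2v_3v_4$ and $w_1w_2w_3w_4$. Comparing heights over the midpoint of the cube shows that the choice is made by the largest of $z_1,z_2,z_3,z_4,t/2,0$, respectively. If $A$ contains $v_aw_a$, we say that it has \emph{centre} $a$. When $\Gamma_A$ is neither empty nor complete, the centre is simply the index of the largest $z_a$.

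Sorting the $z_a$ shows that, up to symmetry, the possibilities for the graph and the central simplex are those in Table~\ref{T:cones}. There are $74$ in all, so these data determine the triangulation. In the first five rows, the generators are dual to the four inequalities. In the last row, a point of the closed cone is $te_1-\frac12\sum_b[cd]\,m_{1b}$ if $t\ge0$, and $-\frac t2r_1+\frac12\sum_b[1b]\,m_{1b}$ if $t\le0$.

\begin{table}[ht]
\caption{The cones $\K_A$ up to symmetry. Type I has no centre, and the other representatives have centre $1$.}\label{T:cones}
\centering\small
\begin{tabular}{|c|c|l|l|l|}
\hline
Type & Number & $\Gamma_A$ & Inequalities & Generators of the closure\\\hline
I & 2 & $\emptyset$ & $z_1,z_2,z_3,z_4<0$ & $-e_1,-e_2,-e_3,-e_4$\\
II & 8 & $\emptyset$ & $z_1>0$; $[12],[13],[14]<0$ & $r_1,-e_2,-e_3,-e_4$\\
III & 24 & $12$ & $z_1>z_2$; $[12]>0$; $[13],[14]<0$ & $r_1,m_{12},-e_3,-e_4$\\
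IV & 12 & $12,13,23$ & $z_1>z_2,z_3$; $[23]>0$; $[14]<0$ & $m_{12},m_{13},-r_4,-e_4$\\
V & 24 & $12,13$ & $[12],[13]>0$; $[14],[23]<0$ & $r_1,m_{12},m_{13},-e_4$\\
VI & 4 & $12,13,14$ & $[1b]>0$, $[bc]<0$ for $b,c\ne1$ & $e_1,r_1,m_{12},m_{13},m_{14}$\\\hline
\end{tabular}
\end{table}

The antipodal images of the representatives of Types I, II, III and V have $\cG_A=\emptyset$, $\emptyset$, $\{34\}$ and $\{24,34\}$, with unchanged centres. We conclude this section with three observations.

\begin{enumerate}
\item[(O1)] The closure of each $\K_A$ is generated by positive or negative multiples of indicator functions of vertices and edges of the cube.
\item[(O2)] If $ab,ac,bc\in\Gamma_A$ and $A$ does not have centre $d$, then $w_d$ is joined only to its three neighbours. So $w_dv_av_bv_c$ is a tetrahedron of $A$, and we say that $A$ has a \emph{corner} at $w_d$. Lowering $f(w_d)$ then does not change the triangulation.
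\item[(O3)] If $A$ has centre $1$ and $12,13,14\in\Gamma_A$, then $v_1$ spans a tetrahedron of $A$ with each triangle of $A$ that lies in a face not containing $v_1$. Indeed, $f(v_1)$ can be raised indefinitely without changing the graph or the centre.
\end{enumerate}

\section{Inverse Simpson Conversion in Three Dimensions}\label{S:main}

\subsection{Setup and Essential Lemmas}

\begin{definition}
Let $A$ and $B$ be triangulations of the cube and let $H$ be a table. A face is \emph{reversed} if $A$ and $B$ have the same diagonal on it and $H$ does not induce that diagonal. A vertex is \emph{blocking} for $(A,B,H)$ if its three faces are reversed and it lies on an odd number of face diagonals of $A$. If $H$ induces a triangulation $C$, we use the same terms for $(A,B,C)$.
\end{definition}

The next lemma is the parity obstruction of \cite[Lemmas~5.2 and~5.5]{LS}. We include the proof because we allow odds ratios equal to $1$.

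\begin{lemma}\label{parity}
If $H$ splits as $(A,B)$, then no vertex is blocking.
\end{lemma}

\begin{proof}
Suppose the three faces at $x$ are reversed, and let $s_1,s_2,s_3$ be the differences $p_y-p_x$ over the neighbours $y$ of $x$. By Lemma~\ref{square}, the product $s_is_j$ is negative if the diagonal of $A$ on the corresponding face contains $x$, and positive otherwise. The three products multiply to a square, so an even number of them are negative.
\end{proof}

We now give three ways to split a table.

\begin{lemma}\label{construct}
Let $H$ be a $2\times2\times2$ table.
\begin{enumerate}
\item[(a)] If $h=f+k$, where $f\in\K_A$ and $k\ge0$ is supported on the vertices of a simplex of $B$, then $H$ splits as $(A,B)$.
\item[(b)] If $H$ induces the diagonal of $A$ on one face and the diagonal of $B$ on the opposite face, then $H$ splits as $(A,B)$.
\item[(c)] If $A$ has a corner at $w_d$ and some $f\in\K_A$ satisfies $[ad](f)\le[ad](h)$ for all $a\ne d$, then $H$ splits as $(A,A)$.
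\end{enumerate}
\end{lemma}

\begin{proof}
(a) The table $H-e^f$ is non-negative and supported on a tetrahedron $\sigma$ of $B$. Choose $g\in\K_B$ that vanishes on $\sigma$ and is negative at the other vertices. An affine function $\ell$ can take any values on $\sigma$, and $e^{Mg+\ell}$ tends to $0$ off $\sigma$ as $M\to\infty$. Hence there are tables $G$ inducing $B$ arbitrarily close to $H-e^f$. For such $G$, the table $H-G$ is close to $e^f$, so it is positive and induces $A$.

(b) Say the faces are $x_3=0$ and $x_3=1$. By scaling and adding affine functions, we can choose $f\in\K_A$ equal to $h$ on the first face and $g\in\K_B$ equal to $h$ on the second. Put $F_M=e^{f-Mx_3}$, $G_M=e^{g-M(1-x_3)}$ and $E_M=H/(F_M+G_M)$. Then $E_M\to1$ as $M\to\infty$. Up to affine functions, the logarithms of $E_MF_M$ and $E_MG_M$ tend to $f$ and $g$. So for large $M$ these tables induce $A$ and $B$, and their sum is $H$.

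(c) Write $h-f=\alpha e_a+\beta e_b+\gamma e_c+\delta r_d$. Applying $[ad]$, $[bd]$ and $[cd]$ shows that $\alpha,\beta,\gamma\ge0$. If $\delta<0$, replace $f$ by $f+\delta r_d$, which is in $\K_A$ by (O2). Now apply (a) to the corner.
\end{proof}

\subsection{Splitting a $2\times2\times2$ Table}

\begin{theorem}\label{thm:main}
Let $H$ be any $2\times2\times2$ table and let $A$ be a triangulation of the cube. Then $H$ splits as $(A,A)$ if and only if no vertex is blocking for $(A,A,H)$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{parity}, so suppose that no vertex is blocking. By Lemma~\ref{construct}(b), we may assume that
\begin{equation}\label{pairs}
\text{each pair of opposite faces contains a reversed face.}
\end{equation}
Fix $f_0\in\K_A$. Below, $\varepsilon>0$ is small and $M$ is large. By symmetry, it is enough to treat one triangulation of each type.

\emph{Type VI.} By \eqref{pairs}, three reversed faces meet at a vertex. Every vertex lies on one or three face diagonals of $A$, so this vertex is blocking, a contradiction.

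\emph{Type IV}, with $\Gamma_A=\{12,13,23\}$. There is a corner at $w_4$, and $[14],[24],[34]$ are negative at $f_0$. Apply Lemma~\ref{construct}(c) with $f=Mf_0$.

\emph{Type V}, with $\cG_A=\{24,34\}$. The vertices $v_1,v_4,w_2,w_3$ of the face $14$ lie on $3,1,1,1$ face diagonals of $A$. If this face were reversed, one of them would be blocking by \eqref{pairs}. So $[14](h)>0$. Apply Lemma~\ref{construct}(c) at $w_4$ with $f=\varepsilon f_0+M(m_{12}+m_{13})\in\K_A$. For this $f$, the form $[14]$ is small and the forms $[24]$ and $[34]$ are very negative.

\emph{Type III}, with $\cG_A=\{34\}$ and centre $1$. The vertices $v_1,v_2,w_1,w_2$ lie on $3,3,1,1$ face diagonals of $A$, and one of the faces $12$, $34$ is reversed. If $13$ and $14$ were both reversed, then $v_1$ or $w_2$ would be blocking. Likewise, $23$ and $24$ are not both reversed. By \eqref{pairs} it follows, after exchanging $3$ and $4$ if necessary, that neither $14$ nor $24$ is reversed. Apply Lemma~\ref{construct}(c) at $w_4$ with $f=\varepsilon f_0+Mm_{12}\in\K_A$.

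\emph{Types I and II}, with $\Gamma_A$ complete. Write $h=(z_1,z_2,z_3,z_4)$. No $v_a$ is blocking, so for each $a$ there is $b\ne a$ with $z_a+z_b>0$. If $z_d$ is a largest coordinate, then $[ad](h)>0$ for all $a\ne d$. If $A$ has a corner at $w_d$, apply Lemma~\ref{construct}(c) with $f=\varepsilon f_0$.

Otherwise $A$ has centre $d$, say $d=1$. Let $z_4$ be a smallest coordinate. By \eqref{pairs} we have $z_4\le0$, while $z_1+z_4>0$. Then $f=(z_1+z_4-\varepsilon,\varepsilon,\varepsilon,\varepsilon)$ has complete graph and centre $1$, so it lies in $\K_A$. Moreover,
$$h-f=(\varepsilon-z_4)\,r_1+(z_2-z_4)\,e_2+(z_3-z_4)\,e_3.$$
The right-hand side is non-negative and supported on the triangle $w_1v_2v_3$ of $A$, so Lemma~\ref{construct}(a) applies.
\end{proof}

Taking $H$ to be any table that induces a given triangulation, we recover \cite[Theorem~5.7]{LS}.

\begin{example}
In \cite{LS}, the votes on the Civil Rights Act of 1964 are classified by chamber, party and vote:
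$$\text{House: }\begin{pmatrix}152&91\\137&35\end{pmatrix},\qquad \text{Senate: }\begin{pmatrix}46&21\\27&6\end{pmatrix}.$$
All six conditional odds ratios are less than $1$, so this table is of Type IV, and every vertex lies on an even number of its face diagonals. By Theorem~\ref{thm:main}, it splits as $(A,A)$ exactly when $A$ agrees with it on both faces of some opposite pair. There are $20$ triangulations that do so on a given pair, $6$ on two given pairs and $3$ on all three. So this particular table admits $3\cdot20-3\cdot6+3=45$ of the $74$ triangulations.
\end{example}

\subsection{Other Formats}

We say that a format is \emph{determined} if any two tables of that format that induce the same triangulation split as $(A,A)$ for the same triangulations $A$.

\begin{theorem}\label{thm:formats}
Up to the order of the variables, the determined formats are exactly $2\times J$, for $J\ge2$, and $2\times2\times2$.
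\end{theorem}

\begin{proof}
These formats are determined by Example~\ref{ex:2J} and Theorem~\ref{thm:main}. Consider any other format. Number the levels of each variable from $0$, and let $u_i$ be the $i$th unit vector. There is a cell $x$ such that $x-u_i$, $x-u_j$, $x+u_k$ and $x+u_l$ are cells for some $i\ne j$ and $k\ne l$. Indeed, we can take $x=(1,1,0,\dots,0)$ if $n\ge4$, or if $n=3$ and $I_1\ge3$, or if $n=2$ and $I_1,I_2\ge3$. We may assume that $i\ne k$.

By a \emph{unit square} we mean a face with cells $y$, $y+u$, $y+u'$, $y+u+u'$, for distinct unit vectors $u,u'$. Its \emph{main diagonal} joins $y$ and $y+u+u'$. The sum $s$ of the coordinates is an affine function. By strict convexity, $\varphi=\ln(1+e^s)$ induces the main diagonal on every unit square. Choose $h$ near $\varphi/2$ such that $h$ and $h-\varphi$ induce triangulations, say $C$ and $A$. On every unit square, $C$ has the main diagonal and $A$ has the other one. The identity
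$$e^h=e^{h-\varphi}+e^{h-\varphi+s}$$
shows that $e^h$ splits as $(A,A)$.

The table $e^{Mh}$ also induces $C$. For large $M$, its odds ratio on every unit square is at least $4$. Suppose that it splits as $(A,A)$. By Lemma~\ref{square}, on each unit square the extreme values of $p$ occur at the ends of the main diagonal and lie on opposite sides of $1/2$. Consider the square with main diagonal from $x-u_i$ to $x+u_k$. After exchanging the two subtables if necessary, we have
$$p_{x-u_i}<p_x<p_{x+u_k}.$$
The square from $x-u_i-u_j$ to $x$ now gives $p_x>1/2$, and the square from $x$ to $x+u_k+u_l$ gives $p_x<1/2$. This is a contradiction.
\end{proof}

\section{Subtables with Different Triangulations}\label{S:triples}

We call a triple $(A,B,C)$ of triangulations of the cube \emph{feasible} if some table inducing $C$ splits as $(A,B)$.

\subsection{Infeasible Triples}

\begin{definition}
A triple $(A,B,C)$ is \emph{twisted} if, after a symmetry of the cube,
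$$\cG_A=\{34\},\qquad\cG_B=\{24\},\qquad\Gamma_C=\{14\}.$$
\end{definition}

In a twisted triple, all three triangulations are of Type III. The reversed faces are $12$, $13$ and $23$. They meet at $w_4$, which lies on no face diagonal of $A$. So no vertex is blocking, and Lemma~\ref{parity} does not apply.

\begin{lemma}\label{twisted}
Twisted triples are not feasible.
\end{lemma}

\begin{proof}
Suppose that $F$, $G$ and $H=F+G$ have the three graphs above. These assumptions are unchanged if we exchange $F$ with $G$ and, at the same time, the indices $2$ and $3$. So we may assume that $p_{100}\ge p_{000}$. For $i,j\in\{0,1\}$, put
$$D_{ij}=p_{1ij}-p_{0ij}=q_{0ij}-q_{1ij}.$$
The forms $[12]$ and $[34]$ are positive at $\ln q=g-h$. The forms $[24]$ and $[13]$ are positive at $\ln p=f-h$. These four inequalities can be written as follows:
\begin{align*}
[12]:\quad q_{100}q_{010}&>q_{110}q_{000}, &\text{that is,}\quad D_{00}/q_{000}&<D_{10}/q_{010},\\
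[24]:\quad p_{010}p_{111}&>p_{011}p_{110}, &\text{that is,}\quad D_{10}/p_{110}&<D_{11}/p_{111},\\
[34]:\quad q_{001}q_{111}&>q_{011}q_{101}, &\text{that is,}\quad D_{11}/q_{011}&<D_{01}/q_{001},\\
[13]:\quad p_{100}p_{001}&>p_{101}p_{000}, &\text{that is,}\quad D_{01}/p_{101}&<D_{00}/p_{100}.
\end{align*}
Since $D_{00}\ge0$, they show in turn that $D_{10}$, $D_{11}$, $D_{01}$ and $D_{00}$ are positive. Multiplying them and cancelling the $D_{ij}$ gives
$$\frac{q_{010}q_{001}}{q_{000}q_{011}}\cdot\frac{p_{100}p_{111}}{p_{110}p_{101}}<1.$$
On the other hand, the logarithm of the left-hand side is
$$[23](g-h)+[14](f-h)=[23](g)+[14](f)-t(h).$$
This is positive, because $[23](g)>0$, $[14](f)>0$ and $t(h)=[12](h)+[34](h)<0$.
\end{proof}

\subsection{Feasible Triples}

We first deal with the triples in which the sign of the three-way interaction is not forced to reverse. The subtables in the next proof are nearly uniform, and the square that appears is the usual between-group covariance. We use the open convex cone
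$$\D=\K_C-\K_A-\K_B\subseteq\R^4.$$

\begin{lemma}\label{weak}
If $t$ vanishes somewhere on $\D$ and no vertex is blocking, then $(A,B,C)$ is feasible.
\end{lemma}

\begin{proof}
Modulo affine functions, the functions with $t=0$ are the quadratics
$$k=k_{12}x_1x_2+k_{13}x_1x_3+k_{23}x_2x_3.$$
Suppose first that $\D$ contains such a $k$ with $k_{12}k_{13}k_{23}>0$. We can solve $k_{ij}=2c_ic_j$ in real numbers, so that $k=\ell^2$ on the cube for $\ell=\sum c_ix_i$, modulo affine functions. Thus $f+g+\ell^2\in\K_C$ for some $f\in\K_A$ and $g\in\K_B$. The tables $e^{\varepsilon^2f+\varepsilon\ell}$ and $e^{\varepsilon^2g-\varepsilon\ell}$ induce $A$ and $B$. The logarithm of their sum is
$$\ln2+\tfrac12\varepsilon^2(f+g+\ell^2)+O(\varepsilon^3),$$
which induces $C$ for small $\varepsilon$.

Now suppose that there is no such $k$. We will find a blocking vertex. Since $\D$ is open, every quadratic in $\D$ has $k_{12}k_{13}k_{23}<0$. In particular, $[ab]$ and $[cd]$ never vanish together on $\D$. So the image of $\D$ under $([ab],[cd])$ is an open convex cone in the plane that misses the origin. By (O1), its closure is generated by vectors on the three lines $[ab]=0$, $[cd]=0$ and $t=0$. One of these lines therefore supports it, and by hypothesis this is not the line $t=0$. Hence $[ab]$ or $[cd]$ has constant sign on $\D$. That form has the same sign on $\K_C$ and the opposite sign on $\K_A$ and $\K_B$, so its face is reversed.

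Applying this to each pair of opposite faces, we obtain three reversed faces that meet at a vertex $x$. Any quadratic $k\in\D$ induces the diagonals of $C$ on them. On the face in directions $i,j$, this diagonal contains $x$ exactly when $(-1)^{x_i+x_j}k_{ij}>0$. These three numbers have negative product, so an even number of them are positive. Thus $x$ lies on an even number of face diagonals of $C$, and on an odd number of face diagonals of $A$. So $x$ is blocking, a contradiction.
\end{proof}

\begin{theorem}\label{thm:triples}
A triple $(A,B,C)$ of triangulations of the cube is feasible if and only if it has no blocking vertex and is not twisted.
\end{theorem}

\begin{proof}
Necessity follows from Lemmas~\ref{parity} and~\ref{twisted}. For sufficiency, Lemma~\ref{weak} and the antipodal map allow us to assume that $t<0$ on $\D$. Then $t\le0$ on $\K_C$, and $t\ge0$ on $\K_A$ and $\K_B$. By Table~\ref{T:cones}, each of the graphs $\cG_A$, $\cG_B$ and $\Gamma_C$ is empty, a single edge, or a path with two edges. If an index $a$ were isolated in all three, then $v_a$ would be blocking. So their union has no isolated point. It therefore either contains two disjoint edges or is a star with three edges. We are free to permute the indices and to exchange $A$ and $B$.

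\medskip
\emph{Case 1: the union contains two disjoint edges.} These edges belong to different graphs. So we may assume that $34\in\cG_A$, that $A$ has centre $1$, and that $12$ belongs to $\Gamma_C$ or to $\cG_B$. By (O3), both $v_1w_1w_2v_3$ and $v_1w_1w_2v_4$ are tetrahedra of $A$. The vectors
$$(1,0,-2,-3),\quad(0,1,-2,-3),\quad(3,0,-2,-4),\quad(0,3,-2,-4)$$
represent non-negative functions supported on the first of these tetrahedra, by the identity
$$(z_1,z_2,z_3,z_4)=-\frac{z_2+z_4}2\,r_1+\frac{z_2-z_4}2\,r_2+(z_1+z_2)\,e_1+(z_3-z_4)\,e_3.$$
Exchanging the last two coordinates gives four more vectors, supported on the second tetrahedron.

The displayed vectors have graphs $\{12\}$, $\{12\}$, $\{12,13\}$ and $\{12,23\}$, and the first two have centres $1$ and $2$. Thus the eight vectors induce all six triangulations whose graph contains $12$ and has at most two edges. Their negatives induce all six triangulations for which the complementary graph has this property.

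If $12\in\Gamma_C$, take $k\in\K_C$ among the eight vectors, and put $h=g+k$ with $g\in\K_B$ small. If $12\in\cG_B$, take $k$ among them with $-k\in\K_B$, take $h\in\K_C$ small, and put $g=h-k$. Either way, $h=g+k$ with $h\in\K_C$ and $g\in\K_B$. Lemma~\ref{construct}(a), with $A$ and $B$ exchanged, gives the splitting.

\medskip
\emph{Case 2: the union is the star $\{14,24,34\}$.} Since the triple is not twisted, one of the three graphs has two edges. If $\cG_A$ or $\cG_B$ does, we can arrange to be in (i) or (ii) below. Otherwise we can arrange to be in (iii).

(i) Suppose that $\cG_A=\{24,34\}$ and $14\in\Gamma_C$. We have $f=(3,1,1,-2)\in\K_A$. The vector $f+3r_4=(0,-2,-2,1)$ has graph $\{14\}$ and centre $4$. Adding $\frac32e_1$ to it gives the same graph with centre $1$. Adding $\frac32e_2$ or $\frac32e_3$ instead gives the graph $\{14,24\}$ or $\{14,34\}$. These are all the possibilities for $C$. In each case, the function added to $f$ is non-negative and supported on an edge of the cube, which is a simplex of $B$. So Lemma~\ref{construct}(a) applies.

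(ii) Suppose that $\cG_A=\{24,34\}$ and $14\in\cG_B$. Consider the following tables, where $s$ is $60$ or $70$:
$$\begin{array}{c|cccc|cccc}
&v_1&v_2&v_3&v_4&w_1&w_2&w_3&w_4\\\hline
F&20&10&10&70&s&40&30&1\\
G&80&90&90&30&100-s&60&70&99
\end{array}$$
For both values of $s$, the table $F$ induces $A$. For $s=70$, the table $G$ has complementary graph $\{14\}$ and centre $3$. For $s=60$, it has complementary graph $\{14,24\}$. Exchanging the indices $2$ and $3$ preserves $A$ and gives the two remaining possibilities for $B$. Hence the constant table splits as $(A,B)$. Multiplying both subtables by $e^h$, with $h\in\K_C$ small, proves feasibility.

(iii) Suppose that $\Gamma_C=\{24,34\}$ and $\cG_A=\{14\}$. We may assume that $A$ has centre $2$. Then $f=(0,5,4,-2)\in\K_A$ and $f+6r_4=(-6,-1,-2,4)\in\K_C$, so Lemma~\ref{construct}(a) applies.
\end{proof}

A twisted triple with the three standard graphs is specified by its centres, which lie in $\{1,2\}\times\{1,3\}\times\{1,4\}$. Only the identity symmetry preserves all three graphs. Exchanging $A$ and $B$, together with the indices $2$ and $3$, identifies the centres $(1,3,c)$ with $(2,1,c)$ and fixes the others. So there are exactly six symmetry classes of twisted triples when $A$ and $B$ are unordered. Taking the enumeration in \cite[Section~6.2]{LS} as given, six of its $17$ undecided classes are infeasible and the other eleven are feasible.

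When $A\ne B$, feasibility does not imply that every table inducing $C$ splits.

\begin{example}\label{ex:strength}
Let $\cG_A=\{24,34\}$ and $\cG_B=\{14\}$. For $\lambda>1$, let $H_\lambda$ be equal to $1$ at each $v_a$ and to $\lambda$ at each $w_a$. All these tables induce the same triangulation of Type I. By Case 2(ii), $H_\lambda$ splits as $(A,B)$ when $\lambda$ is close to $1$.

Suppose that $H_2$ splits as $(A,B)$. The faces $12$, $13$ and $23$ are reversed and have odds ratio $4$. By Lemma~\ref{square}, the values of $p$ at $w_1,w_2,w_3$ all lie on the side of $1/2$ opposite to its value at $w_4$. So one subtable exceeds $1$ at $w_1,w_2,w_3$, and it is less than $1$ at every $v_a$. Its graph contains none of $14$, $24$, $34$. This is impossible, since $14\in\Gamma_A$ and $24\in\Gamma_B$.
\end{example}

\section{Further Questions}\label{S:future}

For $A\ne B$, Theorem~\ref{thm:triples} identifies the triangulations $C$ that occur, but we have not described the set of tables that split as $(A,B)$. Example~\ref{ex:strength} shows that such a description must involve the sizes of the odds ratios. The same is true for $A=B$ in larger formats, by the proof of Theorem~\ref{thm:formats}. Explicit inequalities in these cases would let one rule out hidden subpopulations from the strength of the observed associations.

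Theorem~\ref{thm:triples} also has a symmetry that is not visible in the equation $F+G=H$. Let $C^{*}$ be any triangulation whose face diagonals are all opposite to those of $C$. Both obstructions, and hence feasibility, are symmetric in $A$, $B$ and $C^{*}$. Is there a transformation of tables that explains this?

\end{document}
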